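# Repeated Contextual Auctions Are Easier with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated posted-price auctions in which the buyer's value is an unknown function of a random context. Strategic behavior is normally treated as an obstacle to learning this function. We show that it can make pricing exponentially easier. Let the valuation come from an arbitrary class with $n$-bit descriptions, and let the buyer maximize discounted surplus with effective horizon $T_\gamma$. When $T_\gamma\gtrsim n\log^4T$, an algorithm that evaluates two functions per round has regret $O(T_\gamma)$, which is optimal even without contexts. Against a truthful buyer, in the worst case, every algorithm has regret $\Omega(\sqrt T)$ and every efficient black-box algorithm has regret $\Omega(T)$. The statistical advantage persists for every fixed discount factor. The computational advantage has a threshold: up to logarithmic factors, it appears exactly when the buyer's horizon exceeds the description length of her valuation.

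## 1 Introduction

An advertiser on an ad exchange typically values an impression by running a model on its context. When she is the only bidder, the reserve acts as a posted price, and the publisher's revenue depends on how well it can reproduce her model. Amin, Rostamizadeh and Syed [2] formalized this problem for two kinds of buyer. A *truthful* buyer accepts whenever the price is at most her value. A *surplus-maximizing* buyer knows the seller's algorithm and best-responds to it, discounting the future by a factor $\gamma$. For linear valuations, their LEAP algorithm has regret $\tilde O(T^{2/3})$ against both.

Their analysis, like most that followed, shows that a surplus-maximizing buyer can be made nearly truthful. This approach inherits every barrier to learning from a truthful buyer, and beyond linear models those barriers are severe. A single rectified linear unit forces regret $\Omega(\sqrt T)$, and general models cannot be learned efficiently at all.

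The buyer, however, already has the model that the seller is trying to learn, and a buyer who plans ahead can be paid to hand it over. We show how to do this with posted prices alone, for any model, at the optimal cost.

The table gives the resulting minimax regret over classes of $2^n$ valuations, where $T_\gamma=1/(1-\gamma)\le T$ and $n\ge30\ln T$. An efficient seller is one that accesses the class through at most $T^{10}$ function evaluations.

| Buyer | Efficient seller | Unrestricted seller |
|---|---|---|
| Truthful | $\Theta(T)$ | $\Omega(\sqrt T)$ |
| Surplus-maximizing, $T_\gamma\le n/(30\ln T)$ | $\tilde\Theta(T/T_\gamma+T_\gamma)$ | $O(n^2)$ |
| Surplus-maximizing, $T_\gamma\ge Cn\log^4T$ | $\Theta(T_\gamma)$ | $\Theta(T_\gamma)$ |

The last row is our main result. In that regime, pricing an arbitrary circuit or neural network costs the same, up to a constant, as pricing a buyer whose fixed value is either $1/2$ or $1$.

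The difficulty is that the buyer has no free way to send a message. She can only accept or reject, and sending a particular bit may cost her the gap between value and price, which the seller does not know. She may therefore prefer a wrong model that is cheap to send. Our algorithm turns this into a contraction. If prices follow the seller's current model, the cost of sending the true model is proportional to the current error. A suitable audit then forces the next report to have a smaller error, which makes the following report cheaper still.

Section 3 proves the lower bounds for truthful buyers, and Section 4 proves the main result. Section 5 treats impatient buyers and locates the computational threshold.

**Related Work:** Strategic regret and the $\Omega(T_\gamma)$ lower bound are due to [1]. For a fixed value, known upper bounds with posted prices are $O(T_\gamma\log T_\gamma\log\log T)$ [6] and $O(\log T+T_\gamma\log T_\gamma)$ [10]. Contextual guarantees against strategic buyers have been tied to particular classes. They include $O(\log^2T)$ for linear valuations [15], $O(T^{d/(d+1)})$ for Lipschitz valuations [7], and results for noisy linear valuations [9] and affine pricing policies [12]. Several of these allow adversarial contexts, whereas we keep the i.i.d. contexts of [2]. For truthful buyers, Liu, Paes Leme and Schneider [14] obtain $O(d\log\log T+d\log d)$ in the linear case, and show that their bounds for general classes cannot extend to the pricing loss.

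The closest work in spirit is by Zuo [16]. For a fixed scalar value he obtains regret $O(T_\gamma)$ using menus of lotteries, consistency checks and phases of shrinking error, and he proves that direct and indirect mechanisms are equivalent. He does not consider contexts. The idea of shifting computation to a self-interested party appears in [5] and in rational proofs [3], where messages are free.

We also borrow several tools: random prices as a scoring rule [4, 2], delayed use of feedback [6, 10], learning from a random subset of the feedback [12], and perturbed medians [14].

## 2 Preliminaries

In each round $t=1,\dots,T$, both parties observe a context $x_t$, drawn independently from a distribution $\mathcal D$ on an arbitrary set $\mathcal X$. The seller offers $p_t\in[0,1]$. The buyer has value $v_t=f(x_t)\in[0,1]$ and responds with $a_t\in\{0,1\}$, where $1$ means acceptance. The seller's regret and the buyer's discounted surplus are
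$$R(T)=\mathrm E\sum_{t=1}^T(v_t-a_tp_t),\qquad S(T)=\mathrm E\sum_{t=1}^T\gamma^{t-1}a_t(v_t-p_t).$$

A truthful buyer plays $a_t=\mathbf 1\{p_t\le v_t\}$, and any other response is a *lie*. A surplus-maximizing buyer knows $f$, $\mathcal D$ and the algorithm to which the seller has committed, and plays any strategy that maximizes $S(T)$. We assume nothing about how she breaks ties. Since $\gamma>0$, her strategy is also optimal from almost every history that it reaches.

The seller knows neither $f$ nor $\mathcal D$. It is given a class $\mathcal F=\{f_\theta:\theta\in\{0,1\}^n\}$ of functions from $\mathcal X$ to $[0,1]$.

**Assumption 1.** *There is a $\theta^*$ with $f=f_{\theta^*}$.*

For the main result it suffices that $\mathrm E_x|f(x)-f_{\theta^*}(x)|\le T^{-3}$. By rounding, this covers any model with $P$ parameters in $[-1,1]$ that is $\Lambda$-Lipschitz in them (in the sup norm, with $\Lambda\ge1$), using $n=O(P\log(\Lambda T))$.

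An algorithm is *black-box* if it accesses $\mathcal F$ only by evaluating $f_\theta(x)$ at pairs $(\theta,x)$ of its choice. Bounds on the number of evaluations must hold in every run.

Throughout, $T\ge256$, $0<\gamma<1$, $T_\gamma=1/(1-\gamma)\le T$ and $\mu=\mathrm E_xf(x)$. Hidden constants are absolute. A round has expected regret at most $\mu$, so in upper bounds we may assume $\mu\ge1/T$.

We will use one observation repeatedly. Suppose that $h$ is fixed before a round, the seller offers $(h(x_t)-u)_+$ with $u>0$, and the response is ignored. A surplus-maximizing buyer then accepts any price below her value, so the regret is at most $2u$ whenever $|f(x_t)-h(x_t)|<u$. The round's expected regret is therefore at most
$$\min\{\mu,\ 2u+\Pr[|f(x)-h(x)|\ge u]\}.\tag{1}$$

## 3 Truthful Buyer

A truthful buyer presents two barriers. Rare valuable contexts can be found only by risking sales, as in apple tasting [11] (see also [14]). In addition, finding $\theta^*$ may require exhaustive search. Both arguments are standard, and we include them to make the comparison precise.

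**Theorem 1.** *Assume a truthful buyer.*

*(a) There are a distribution $\mathcal D$ and a class of $\lfloor\sqrt T\rfloor+1$ functions of the form $\max\{1/2,w\cdot x\}$ on which every algorithm has worst-case regret at least $\sqrt T/16$.*

*(b) If $n\ge8$, every black-box algorithm making at most $2^{n/2}$ evaluations has regret at least $T/8$ on some instance.*

*Proof.* (a) Let $N=\lfloor\sqrt T\rfloor$, let $\mathcal D$ be uniform on the basis vectors $e_1,\dots,e_N$, and let $w\in\{0,e_1,\dots,e_N\}$. Under $w=0$, each price above $1/2$ costs $1/2$. If this regret exceeds $N/4$ we are done. Otherwise there is an $i$ such that, with probability at least $1/2$, no price above $1/2$ is ever offered on $e_i$.

On that event the run under $w=e_i$ is identical, and each appearance of $e_i$ costs at least $1/2$. By Chebyshev's inequality, $e_i$ appears at least $T/(2N)$ times with probability at least $3/4$. Hence $R(T)\ge T/(16N)$.

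(b) Let $\mathcal D$ be uniform on $T^2$ points. Draw all values $f_\theta(x)$ independently and uniformly from $\{1/2,1\}$, and draw $\theta^*$ uniformly. Consider a second run in which evaluations at $\theta^*$ are answered using an independent copy of $f_{\theta^*}$. That run is independent of $\theta^*$, so it evaluates $\theta^*$ with probability at most $2^{-n/2}$. If it does not, the two runs coincide.

In the second run, a new context yields expected revenue at most $1/2$, while the mean value is $3/4$. The average regret per round is thus at least $1/4-1/T-2^{-n/2}\ge1/8$. $\square$

Replacing the random table in (b) by a pseudorandom function [8] gives linear regret for every polynomial-time algorithm, black-box or not.

## 4 Surplus-Maximizing Buyer

We first record the cost that no algorithm can avoid. The proposition is a form of the lower bound in [1]. Both statements are proved in Section A.1.

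**Lemma 1.** *Against a surplus-maximizing buyer, every algorithm satisfies $S(T)\le R(T)$, $\ \mathrm E\sum_t(1-a_t)v_t\le R(T)$, and*
$$\sum_t\mathrm E\min\{v_t,|v_t-p_t|\}\le2T_\gamma R(T).$$

**Proposition 1.** *If $\mathcal F$ contains the constants $1/2$ and $1$, every algorithm has worst-case regret at least $T_\gamma/7$ against a surplus-maximizing buyer.*

The Report-Exploit Algorithm for Pricing (REAP) matches this bound. It repeatedly asks the buyer to spell out a model, checks that her purchases agree with that model, and rewards her if they do. It needs only an upper bound $H$ on $T_\gamma$. We have not optimized the constants.

---

**Algorithm 1** REAP algorithm (halted after round $T$)

- Let $L=\lceil\log_2(2T)\rceil$, $K=12000\,nL^2$ and $h_0=0$.
- For epochs $k=1,\dots,8L^2$:
  - Let $s_k=\min\{k,3L\}$ and $M_k=\lceil H2^{-s_k}/K\rceil$.
  - Run Session$(h_{k-1},s_k)$ a total of $M_k$ times.
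  - (Wait) For $\lceil3Hs_k\rceil$ rounds, offer $(h_{k-1}(x_t)-k^{-3})_+$.
  - Draw one of the $M_k$ sessions uniformly, and let $h_k$ be its output.
- (Exploit) In all remaining rounds, offer $(h_{8L^2}(x_t)-1/T)_+$.

Session$(h,s)$:

- (Report) For $n$ rounds, offer $h(x_t)$. Read the responses as a string $\theta$, and let $g=f_\theta$.
- (Audit) In each of $K$ rounds, draw $j$ uniformly from $\{0,\dots,s-1\}$. Offer a uniform point of $[h(x_t)-2^{-j},h(x_t)+2^{-j}]$, clipped to $[0,1]$. The buyer *passes* if $a_t=\mathbf 1\{p_t\le g(x_t)\}$ in all $K$ rounds.
- (Reward) For $K$ rounds, offer $0$ if she passed and $1$ otherwise.
- Output $g$ if she passed, and the zero function otherwise.

---

For the rest of this section, assume $6K\le T_\gamma\le H$. Fix a session with arguments $(h,s)$ in an epoch $k$ that ends by round $T$, and condition on the history before the session. Rescale the discount weights $\omega_t$ so that the session's first round has weight $1$. The session has at most $3K$ rounds, so all its weights lie in $[1/2,1]$.

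Define the buyer's *shortfall* as
$$Y=\sum_{t\in\text{report, audit}}\omega_t(v_t-p_t)_++\sum_{t\in\text{reward}}\omega_tv_t-\sum_{t\in\text{session}}\omega_ta_t(v_t-p_t).$$
The first two sums do not depend on her responses, because audit prices are centered at $h$ and not at her report. Each round contributes a nonnegative amount to $Y$. A lie in a report or audit round contributes $\omega_t|v_t-p_t|$. Failing forfeits a reward whose expected value lies in $[b/2,b]$, where $b=K\mu$.

Since only $b$ is at stake, the natural measure of an error $z$ is $\min\{z,b\}$. That measure does not register progress on errors much larger than $b$, so we modify it slightly. Let
$$\alpha=\frac1{\log_2(2/\mu)}\in[1/L,1],\qquad\phi(z)=\min\{z,\ b^{1-\alpha}z^\alpha\},\qquad\Phi(h)=\mathrm E_x\,\phi(|f(x)-h(x)|).$$
Since $b^{-\alpha}\le\mu^{-\alpha}\le2$, every $z\in[0,1]$ satisfies
$$\min\{z,b\}\le\phi(z)\le2\min\{z,b\},\qquad\phi(z/2)\le2^{-\alpha}\phi(z)\le(1-\alpha/2)\phi(z).\tag{2}$$
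The quantities $b$, $\alpha$ and $\Phi$ appear only in the analysis.

**Bounding the cost of honesty:** When $h$ is accurate, the true model is cheap to send. The buyer will not accept a much larger shortfall than this.

**Lemma 2.** $\mathrm E[Y]\le n\Phi(h)+K(T^{-3}+8^{-s})$.

*Proof.* Consider the following strategy. The buyer spells $\theta^*$, responds according to $f_{\theta^*}$ in the audit, and is truthful in the reward rounds. However, if some report round has $|v_t-p_t|>b$, she gives up and is truthful from that round to the end of the session.

Write $z=|f(x)-h(x)|$. In expectation, her report lies cost at most $n\,\mathrm E[z\mathbf 1\{z\le b\}]$. She can fail only after giving up, which costs at most $nb\Pr[z>b]$. An audit lie occurs only at a price between $f(x_t)$ and $f_{\theta^*}(x_t)$, so these lies cost at most $KT^{-3}$. By (2), her expected shortfall is at most $n\Phi(h)+KT^{-3}$.

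After epoch $k$, the algorithm depends on the past only through $h_k$. Let $V(h_k)$ be the buyer's optimal surplus from that point on, in the rescaled units. Because of the wait,
$$0\le V\le\gamma^{3Hs}T_\gamma\le e^{-3s}H.$$
Her play in this session affects no price in the epoch's other sessions or in its wait, and the session's output is adopted with probability $1/M_k$. She therefore plays the session so as to maximize $\mathrm E[-Y+V(\text{output})/M_k]$. Her expected shortfall thus exceeds that of the strategy above by at most $e^{-3s}H/M_k\le(2e^{-3})^sK\le8^{-s}K$. $\square$

**Bounding the cost of a false report:** To pass after a false report, the buyer must lie whenever an audit price separates her value from her report. For an audit round, let
$$c_t=\min\{|v_t-p_t|,b\}\cdot\mathbf 1\big\{\mathbf 1\{p_t\le g(x_t)\}\ne\mathbf 1\{p_t\le v_t\}\big\}.$$
Given the history through the report, the $c_t$ are i.i.d. Call their mean $\ell(g)$. The buyer may decide whether to pass as the audit unfolds, but this gains her only a constant factor.

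**Lemma 3.** $K\,\mathrm E[\ell(g)\mathbf 1\{\text{pass}\}]\le20\,\mathrm E[Y]$ *and* $b\Pr[\text{fail}]\le2\,\mathrm E[Y]$.

*Proof.* Let $Z=\sum_tc_t$ and $Q=Z\mathbf 1\{\text{pass}\}+b\mathbf 1\{\text{fail}\}$. The weights are at least $1/2$, so $\mathrm E[Q]\le2\mathrm E[Y]$. This gives the second claim.

Now condition on the history through the report, and let $\lambda=K\ell(g)$, which we may assume is positive. We have $Q\ge\min\{Z,b\}\ge b\big(1-\prod_t(1-c_t/b)\big)$. By independence,
$$\mathrm E[Q]\ge b(1-e^{-\lambda/b})\ge\tfrac12\min\{\lambda,b\}.$$
Also $\operatorname{Var}Z\le b\lambda$, so $\Pr[Z<\lambda/2]\le\min\{1,4b/\lambda\}$. Therefore
$$\lambda\Pr[\text{pass}]\le2\,\mathrm E[Z\mathbf 1\{\text{pass}\}]+\lambda\Pr[Z<\lambda/2]\le2\,\mathrm E[Q]+4\min\{\lambda,b\}\le10\,\mathrm E[Q].$$
Averaging over the report proves the first claim. $\square$

**Bounding the error of the output:** The audit uses every scale around $h$. It therefore charges for any error of $g$ that exceeds both half the error of $h$ and the finest scale.

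**Lemma 4.** *The session's output $h'$ satisfies*
$$\mathrm E[\Phi(h')]\le(1-\alpha/4)\,\Phi(h)+O(2^{-s}+LT^{-3}).$$

*Proof.* Fix $g$ and a context $x$. Let $z=|f(x)-h(x)|$ and $y=|f(x)-g(x)|$. If $y\le\max\{z/2,2^{-s}\}$, then (2) gives $\phi(y)\le(1-\alpha/2)\phi(z)+2^{-s}$.

Otherwise, every price between $f(x)$ and $g(x)$ lies within $r=\min\{1,3y\}$ of $h(x)$. Since $2^{-s}\le r\le1$, some $j\in\{0,\dots,s-1\}$ has $r\le2^{-j}\le2r$. The audit price therefore has density at least $1/(4sr)\ge1/(12sy)$ between $f(x)$ and $g(x)$. It follows that
$$\mathrm E[c_t\mid g,\ x_t=x]\ge\frac1{12sy}\int_0^y\min\{u,b\}\,du\ge\frac{\min\{y,b\}}{24s}\ge\frac{\phi(y)}{48s}.$$
Combining the two cases and averaging over $x$,
$$\Phi(g)\le(1-\alpha/2)\Phi(h)+2^{-s}+48s\,\ell(g).$$

After a failure, $\Phi(h')=\Phi(0)\le\mu=b/K$. Lemma 3 now gives
$$\mathrm E[\Phi(h')]\le(1-\alpha/2)\Phi(h)+2^{-s}+\frac{1000s}{K}\,\mathrm E[Y].$$
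Apply Lemma 2, noting that $1000sn/K\le1/(4L)\le\alpha/4$ and $s8^{-s}\le2^{-s}$. $\square$

Resetting to zero after a failure is what makes this bound hold for every $h$. Without the reset, the algorithm could be trapped at a model so poor that the buyer never finds it worthwhile to correct it.

**Main result:** It remains to iterate the contraction and add up the regret.

**Theorem 2.** *Let $\mathcal F$ and $\mathcal D$ be arbitrary, and suppose $\mathrm E_x|f(x)-f_{\theta^*}(x)|\le T^{-3}$ for some $\theta^*$. If $72000\,nL^2\le T_\gamma\le H$, then against every surplus-maximizing buyer REAP has regret*
$$R(T)=O(H+n\log^4T).$$
*It makes at most two evaluations per round. In particular, if $H=O(T_\gamma)$ and $T_\gamma\ge Cn\log^4T$ for a suitable constant $C$, then $R(T)=O(T_\gamma)$.*

*Proof.* For each completed epoch, let $\Phi_k=\mathrm E[\Phi(h_k)]$. We have $\Phi_0\le1$, and Lemma 4 gives
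$$\Phi_k\le(1-\alpha/4)\Phi_{k-1}+O(2^{-k}+LT^{-3}).$$
Unrolling, and using $1-\alpha/4\ge3/4$ and $1/\alpha\le L$, we obtain
$$\Phi_k=O(e^{-\alpha k/4}+T^{-2}).\tag{3}$$
By (2) and Markov's inequality, $\Pr[|f(x)-h_k(x)|\ge u]\le\Phi_k/\min\{u,\mu\}$ for $u\in(0,1]$. We treat the three kinds of round separately.

*Sessions.* Each round has regret at most $1$. The number of session rounds is at most
$$\sum_k3KM_k\le3\sum_k(H2^{-s_k}+K)=O(H+nL^4).$$

*Waits.* Apply (1) and (3) to $h_{k-1}$ with $u=k^{-3}$. A waiting round in epoch $k$ has expected regret
$$O\Big(k^{-3}+\min\Big\{\mu,\frac{k^3e^{-\alpha k/4}}\mu\Big\}+T^{-2}\max\{k^3,T\}\Big).$$
Since $k\le8L^2$, the last term sums to $O(1)$ over all rounds. The inequality $\min\{A,B\}\le A^{3/4}B^{1/4}$ bounds the middle term by $\sqrt\mu\,ke^{-\alpha k/16}$. Epoch $k$ has at most $4Hk$ waiting rounds, so the total is
$$O\Big(H\sum_{k\ge1}\big(k^{-2}+\sqrt\mu\,k^2e^{-\alpha k/16}\big)\Big)=O\big(H(1+\sqrt\mu\,\log_2^3(2/\mu))\big)=O(H).$$

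*Exploitation.* At $k=8L^2$, (3) gives $\Phi_k=O(T^{-2})$. By (1) with $u=1/T\le\mu$, each remaining round has expected regret $O(1/T)$. $\square$

The theorem does not rely on the buyer solving a hard problem. Optimality is used only in Lemma 2 and in rounds whose responses are ignored. The bound therefore also holds for any buyer who is truthful in those rounds and whose expected shortfall in each session is within $K8^{-s}$ of that of the explicit strategy in Lemma 2.

For the $d$-dimensional linear model of [2], the theorem gives the optimal regret $O(T_\gamma)$ once $T_\gamma\ge Cd\log^5T$, with no condition on the covariance of the contexts.

## 5 Extensions

**Impatient buyers:** Theorem 2 needs a buyer whose horizon is long enough to contain a report. With unrestricted computation, any positive discount factor suffices.

**Theorem 3.** *Under Assumption 1, for every $\gamma\in(0,1)$ there is an algorithm, given $\gamma$, whose regret against every surplus-maximizing buyer is*
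$$O\big((n+\log T)(n+T_\gamma\log T)\big).$$

The seller first learns to predict the value almost exactly on most contexts. On those contexts the buyer can signal almost for free, and an error-correcting code handles the others. The proof is in Section A.2. Unlike Theorem 2, it relies on the buyer responding to exponentially small incentives.

On the class in Theorem 1(a), the regret is thus $O(\log^2T)$ for every fixed $\gamma$, compared with $\Omega(\sqrt T)$ against a truthful buyer. Lower bounds for truthful buyers therefore do not transfer to strategic buyers with a known discount factor.

**A computational threshold:** The algorithm of Theorem 3 enumerates $\mathcal F$. Against an impatient buyer, exponential work is unavoidable for a black-box algorithm.

**Theorem 4.** *Suppose $T_\gamma\le n/(30\ln T)$. For every black-box algorithm making at most $2^{n/2}$ evaluations, there is an instance satisfying Assumption 1 on which $R(T)\ge T/(64T_\gamma)$ against every surplus-maximizing buyer.*

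The buyer cares only about the next $O(T_\gamma\log T)$ rounds. In that time she cannot send enough bits to lead the seller to $\theta^*$, so she never begins. Section A.3 proves this for arbitrary sellers, including those with private randomness.

The bound is matched by an algorithm that ignores contexts and sells a subscription priced near the mean value, in the spirit of linking decisions [13]. The proof is in Section A.4.

**Proposition 2.** *There is an algorithm, given $\gamma$, that makes no evaluations and has regret $O(T/T_\gamma+T_\gamma\log^2T)$ against every surplus-maximizing buyer.*

Theorems 2 and 4 and Propositions 1 and 2 together give the following.

**Corollary 1.** *Among black-box algorithms that are given $\gamma$ and make at most $T^{10}$ evaluations, the minimax regret against a surplus-maximizing buyer is, up to factors polylogarithmic in $T$,*
$$T_\gamma+\frac T{T_\gamma}\quad\text{if }T_\gamma\le\frac n{30\ln T},\qquad\qquad T_\gamma\quad\text{if }T_\gamma\ge72000\,nL^2.$$

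## 6 Conclusion

A buyer's foresight costs the seller $\Omega(T_\gamma)$. Once her horizon exceeds the description length of her valuation by logarithmic factors, this is the entire cost, because the same foresight lets the seller buy her model from her. The statistical and computational barriers of the truthful problem then disappear.

Our results assume commitment, independent contexts and an essentially noiseless valuation, and the computational threshold is proved for black-box algorithms. It remains open to relax these assumptions, to close the logarithmic window in Corollary 1, and to find the best dependence on $n$ in Theorem 3.

# A Appendix

## A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $U_t=\mathrm E\sum_{r\ge t}\gamma^{r-t}a_r(v_r-p_r)$, with $U_{T+1}=0$. The buyer could become truthful from round $t$ on, so $U_t\ge\mathrm E(v_t-p_t)_+\ge0$. Since $\mathrm E[a_t(v_t-p_t)]=U_t-\gamma U_{t+1}$,
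$$R(T)=\mathrm E\sum_t(1-a_t)v_t+\gamma U_1+(1-\gamma)\sum_tU_t.$$
All terms are nonnegative and $U_1=S(T)$, which proves the first two claims. Moreover,
$$\mathrm E[a_t|v_t-p_t|]=2\,\mathrm E[a_t(v_t-p_t)_+]-\mathrm E[a_t(v_t-p_t)]\le U_t+\gamma U_{t+1}.$$
Hence
$$\sum_t\mathrm E\min\{v_t,|v_t-p_t|\}\le\mathrm E\sum_t(1-a_t)v_t+2\sum_tU_t\le2T_\gamma R(T).\qquad\square$$

*Proof of Proposition 1.* Let $R$ be the larger of the two regrets, and let $\Gamma=\sum_{t\le T}\gamma^{t-1}\ge(1-1/e)T_\gamma$. The buyer with value $1/2$ has nonnegative surplus and, by Lemma 1, rejects at most $2R$ times in expectation. By imitating her, the buyer with value $1$ obtains surplus at least $(\Gamma-2R)/2$. Lemma 1 bounds this surplus by $R$. Thus $R\ge\Gamma/4\ge T_\gamma/7$. $\square$

## A.2 Proof of Theorem 3

We may assume $n\le T$. Let
$$N=\lceil384(n+\ln T)\rceil,\qquad\eta=\frac{\gamma^{N+1}}{NT^4},$$
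and let $\Delta$ be the least integer with $\gamma^\Delta T_\gamma\le\eta$. Then $\Delta=O(n+T_\gamma\log T)$. A *pause* consists of $\Delta$ rounds at price $1$, with the responses ignored. Seen from any round before a pause, the optimal surplus from the pause onward lies in $[0,\eta]$.

Fix a code that maps $\{0,1\}^n$ into $\{0,1\}^N$ with pairwise distances greater than $N/4$. A greedy choice succeeds, because a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}<2^{-n}$ of the cube.

The algorithm has three phases. The first two last $O(N\Delta)$ rounds, which is within the claimed bound, so we may assume that they end by round $T$.

**Search.** Start with $\mathcal V_1=\{0,1\}^n$. For $i=1,\dots,N$, let $h_i(x)$ be a median of the values $f_\theta(x)$ over $\theta\in\mathcal V_i$. Offer $p=h_i(x_t)\pm2\eta$, with a uniformly random sign and clipped to $[0,1]$, and then pause. Form $\mathcal V_{i+1}$ as follows.

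- After an acceptance, delete every $\theta$ with $f_\theta(x_t)<p-\eta$.
- After a rejection, delete every $\theta$ with $f_\theta(x_t)>p+\eta$.

Because of the pause, an acceptance implies $v_t\ge p-\eta$ and a rejection implies $v_t\le p+\eta$. So $\theta^*$ is never deleted. If $|v_t-h_i(x_t)|>3\eta$ and the sign points toward $v_t$, the response is truthful and at least half of $\mathcal V_i$ is deleted.

Let $q_i=\Pr_x[|f(x)-h_i(x)|>3\eta]$, and let $X_i$ indicate that $|\mathcal V_{i+1}|\le|\mathcal V_i|/2$. Then $\sum_iX_i\le n$, and
$$\mathrm E[e^{-X_i}\mid\text{past}]\le1-(1-1/e)q_i/2\le e^{-q_i/4}.$$
Thus $\mathrm E\exp\big(\sum_i(q_i/4-X_i)\big)\le1$. By Markov's inequality, with probability at least $1-1/T$,
$$\frac1N\sum_iq_i\le\frac{4(n+\ln T)}N\le\frac1{16}.$$
Condition on a search history with this property. The other histories add at most $1$ to the regret.

**Report.** For $N$ rounds, offer $h_I(x_t)$, with a fresh uniform index $I\in\{1,\dots,N\}$ each time. Decode the responses to a nearest codeword, obtaining $\theta$, and let $g=f_\theta$. Run one audit round at a uniform price in $[0,1]$, followed by one reward round as in Algorithm 1. Then pause.

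Define the shortfall $Y$ as in Section 4, giving the first report round weight $1$. The reward has expected value $B=\gamma^{N+1}\mu$.

Consider the strategy that sends the relevant bit of the codeword of $\theta^*$ in each report round with $|v_t-p_t|\le3\eta$, and is truthful in all other rounds. Report rounds violate this inequality independently, each with probability at most $1/16$. By Hoeffding's inequality, more than $N/8$ of them do so with probability at most $e^{-N/128}\le T^{-3}$. Otherwise $g=f$ and the buyer passes. Allowing $\eta$ for the effect on later play, an optimal buyer therefore has
$$\mathrm E[Y]\le3N\eta+BT^{-3}+\eta\le5BT^{-3}.$$

Conversely, suppose the audit price lies strictly between $f(x_t)$ and $g(x_t)$. The buyer must then either lie or lose the reward, and both cost at least $B|v_t-p_t|$ in expectation. Integrating over the price gives $\mathrm E[Y]\ge\frac B2\mathrm E(f(x)-g(x))^2$. Hence $\mathrm E(f(x)-g(x))^2\le10T^{-3}$.

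**Exploit.** Whether or not the buyer passed, offer $(g(x_t)-1/T)_+$ in all remaining rounds. By (1) and Markov's inequality, each of these rounds has expected regret at most $12/T$. $\square$

## A.3 Proof of Theorem 4

Let $W=2T^3$, $\delta=T^{-2}$ and $\tau=\lceil5T_\gamma\ln T\rceil$. The hypothesis on $n$ gives
$$\gamma^\tau\le T^{-5},\qquad2^{\tau-n/2}\le T^{-5}.\tag{4}$$
Let $\mathcal D$ be uniform on $W$ points. A *random function* takes independent uniform values in the grid $\{1/2+j/(2W):1\le j\le W\}$. For any number $c$ and any $z\ge0$, such a value $v$ satisfies
$$\Pr[|v-c|\le z]\le4z+1/W.\tag{5}$$

Independently draw a table $\mathcal F^\circ$ of $2^n$ random functions, one more random function $f$, and a uniform index $\theta^*$. Let $\mathcal F$ be $\mathcal F^\circ$ with row $\theta^*$ replaced by $f$. The seller evaluates $\mathcal F$ in the *real game* and $\mathcal F^\circ$ in the *decoy game*. The valuation is $f$ in both. We couple all runs by giving them the same contexts and the same seller seed.

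A *view* at round $t$ consists of the contexts and prices through round $t$ and the earlier responses. In the decoy game, let $C_a(w;f)$ be the buyer's optimal surplus from later rounds after response $a$ at view $w$, discounted to round $t$. Define
$$G_t=v_t-p_t+C_1(w;f)-C_0(w;f).$$
The strategy $\sigma^\circ$ that accepts exactly when $G_t\ge0$ is optimal in the decoy game, and it does not depend on $\theta^*$.

For each $(\mathcal F,\theta^*)$, let $\sigma$ be any optimal strategy in the real game. A randomized optimal strategy is a mixture of deterministic ones, so it suffices to treat deterministic $\sigma$. Extend both strategies arbitrarily to impossible views. We call the run of $\sigma^\circ$ in the decoy game the *reference run*.

**Step 1: In the reference run, prices are inaccurate and near-ties are rare.** The conditional law of the seed given a view does not involve $f$, and future contexts are uniform. Changing $f$ at one point therefore changes the expected payoff of any continuation strategy by at most $T/W=\delta/2$. The same bound holds for each $C_a(w;f)$.

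Let $E_t$ be the event that $x_1,\dots,x_t$ are distinct and $|G_r|>\delta$ for all $r<t$. Let $f^-$ equal $f$, except that $f^-(x_t)=1$. Condition on $\mathcal F^\circ$, the seed, the contexts and $f^-$. The value $v_t$ is still uniform on the grid. The conditioning determines the round-$t$ view $w^-$ of the reference run for valuation $f^-$, and with it the price $p^-$.

On $E_t$, replacing $f$ by $f^-$ changes each earlier $G_r$ by at most $\delta$. By induction, it changes no earlier response. So on $E_t$ the actual view is $w^-$, we have $p_t=p^-$, and $G_t$ is within $\delta$ of $v_t-c$, where
$$c=p^--C_1(w^-;f^-)+C_0(w^-;f^-).$$
By (5),
$$\Pr[E_t,\ |G_t|\le\delta]\le9\delta,\qquad\Pr[E_t,\ |v_t-p_t|\le1/16]\le1/4+1/W.\tag{6}$$
Let $E$ be the event that all contexts are distinct and $|G_t|>\delta$ for every $t$. Then $\Pr[E]\ge1-T^2/W-9\delta T\ge1-10/T$.

**Step 2: The real buyer follows the reference run.** Let $A_t$ be the set of round-$t$ views at which $\sigma$ and $\sigma^\circ$ disagree, although all earlier responses agree with both. Let $\sigma^t$ follow $\sigma^\circ$, except that it switches permanently to $\sigma$ at round $t$ if the view lies in $A_t$. For a strategy $\pi$, write $J_t(\pi)$ and $J_t^\circ(\pi)$ for $\mathrm E\sum_{r\ge t}\gamma^{r-t}a_r(v_r-p_r)$ in the real and decoy games respectively. These expectations include the random instance.

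In the real game, $\sigma$ reaches the views in $A_t$ exactly as $\sigma^\circ$ does, and it is optimal from them. In the decoy game, departing from $\sigma^\circ$ in round $t$ loses at least $|G_t|$. Hence
$$J_t(\sigma^t)\ge J_t(\sigma^\circ),\qquad J_t^\circ(\sigma^t)\le J_t^\circ(\sigma^\circ)-\mathrm E\big[|G_t|\mathbf 1\{A_t\}\big],\tag{7}$$
where the last expectation refers to the reference run.

Now let $\pi\in\{\sigma^\circ,\sigma^t\}$. Its real and decoy runs coincide until the seller evaluates row $\theta^*$. Fix $\mathcal F^\circ$, $f$, the seed and the contexts. In the decoy run, the responses before round $t$ do not depend on $\theta^*$. They have at most $2^\tau$ continuations through round $t+\tau-1$, and together these continuations lead the seller to evaluate at most $2^{\tau+n/2}$ rows. This set of rows is independent of $\theta^*$.

By (4), the two runs therefore agree through round $t+\tau-1$ except with probability $T^{-5}$, and
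$$|J_t(\pi)-J_t^\circ(\pi)|\le2T_\gamma(T^{-5}+\gamma^\tau)\le4T^{-4}.$$
With (7), this gives $\mathrm E[|G_t|\mathbf 1\{A_t\}]\le8T^{-4}$, so $\Pr[E\cap A_t]\le8T^{-2}$.

If the reference run meets no $A_t$ and never evaluates row $\theta^*$, it equals the real run of $\sigma$. It evaluates that row with probability at most $2^{-n/2}$. So with probability at least $1-19/T$, the event $E$ holds and the two runs coincide.

**Step 3: Regret.** By (6) and Step 2, every round of the real run satisfies
$$\Pr[|v_t-p_t|>1/16]\ge3/4-20/T\ge1/2.$$
Since $v_t\ge1/2$, we get $\sum_t\mathrm E\min\{v_t,|v_t-p_t|\}\ge T/32$. By Lemma 1, the regret averaged over instances is at least $T/(64T_\gamma)$. The optimal strategy was chosen arbitrarily for each instance, so some instance has this regret under every optimal strategy. $\square$

## A.4 Proof of Proposition 2

Assume $\gamma\ge1/2$, since otherwise the bound is trivial. Let $m=\lceil T_\gamma(4\ln T+2)\rceil$. A *trial* at price $q$ offers $q$ for $m+\lceil T_\gamma\rceil$ rounds, switching to price $1$ after the first rejection. It *succeeds* if the first $m$ offers are accepted.

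Each trial is followed by $\lceil T_\gamma\ln(2T_\gamma)\rceil$ rounds at price $1$, and later prices depend on the trial only through its success. Seen from any round of a trial, everything after the trial is therefore worth between $0$ and $1/2$.

Suppose $q\le\mu-5/T_\gamma$. In any of the first $m$ rounds, accepting until the end of the trial is worth at least $-1+5\gamma(1-1/e)>1/2$. So the trial succeeds.

Suppose instead that $q\ge\mu+1/T_\gamma$. Let $V_j\ge0$ be the buyer's optimal value at the start of the trial's $j$th round, given no rejection so far. Then
$$V_j=\mathrm E\max\{v-q+\gamma V_{j+1},\ r_j\},$$
where $r_j\in[0,1/2]$ is the value of rejecting. Backward induction gives $V_j\le3/2$, because $\mathrm E\max\{v-q+3/2,\ 1/2\}=\mu-q+3/2$. Let $\pi_j$ be the probability that rejecting is strictly better in round $j$. Then
$$V_j\le V_{j+1}-1/T_\gamma+\tfrac32\pi_j.$$
Summing over $j\le m$ gives $\sum_{j\le m}\pi_j\ge2\ln T$. The trial thus succeeds with probability at most $\prod_{j\le m}(1-\pi_j)\le T^{-2}$.

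The algorithm bisects $[0,1]$ using $\lceil\log_2T_\gamma\rceil$ trials, keeping the upper half after a success and the lower half otherwise. This takes $O(T_\gamma\log^2T)$ rounds. With probability at least $1-1/T$, the final lower endpoint $l$ satisfies
$$l-1/T_\gamma\le\mu\le l+6/T_\gamma.$$

The seller then offers $q=(l-6/T_\gamma)_+$ until the first rejection, and $1$ afterward. On the event above, $\mu-q\le12/T_\gamma$. If $q=0$, this already bounds the expected regret per round. If $q>0$, then $q\le\mu-5/T_\gamma$, so as before the buyer accepts in all but the last $\lceil T_\gamma\rceil$ rounds. The total regret is $O(T/T_\gamma+T_\gamma\log^2T)$. $\square$
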